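# Unilateral steering of gradient learners in stochastic games, without payments

Claude

*Autonomous unpublished manuscript*

**A zero-determinant strategy can align an opponent's incentives with one's own. How far can a fixed strategy lead selfish learners, especially when there are many of them? We study finite, perfectly monitored stochastic games whose states communicate and whose possible transitions do not depend on actions. The learners adjust fully mixed memory-$m$ policies by gradient ascent. One further agent knows the game and commits to a strategy. It makes no payments, and its actions need not affect rewards or transitions. Suppose that no learner is indifferent and that the learners' interests are not all the same. For discount factors $\lambda$ near one, this agent can then lead them along any prescribed route, to any fixed accuracy, from all but an arbitrarily small fraction of initial conditions. It needs to shift its action probabilities away from a fully mixed baseline by only $O(\sqrt{1-\lambda})$. Both conditions on the learners are necessary for steering by vanishing shifts, and the square root is optimal. For learners who share their interests and use exact gradients, including a single opponent, we characterize the routes available with unrestricted shifts, up to cases of equality.**

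incentive alignment | multiagent learning | stochastic game | zero-determinant strategy

## Significance

One member of a large group has little control over what the others earn. We show that it can still control what they learn. If the others improve bounded-memory policies by small selfish steps, and encounters are long enough, their disagreements can be used to move them toward an outcome of that member's choosing. The same mechanism can produce cooperation or exploitation.

---

Press and Dyson (1) showed that one player of an iterated prisoner's dilemma can impose a linear relationship on the payoffs of both. McAvoy et al. (2) extended these zero-determinant, or "autocratic" (3), strategies to stochastic games and proposed them as a way to guide learning. They asked how an agent can bring a selfish learner to a chosen target, and whether one agent can make a mixed-motivation game behave like a cooperative one. They left games with many agents open. Subsequent work has characterized the enforceable relationships in two-agent repeated games (4) and developed the theory for stochastic games (5, 6).

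Linear payoff control weakens as groups grow (7). In a public goods game, an unconditional defector outperforms an unconditional cooperator whatever a third agent does. That agent therefore cannot give the others a common payoff.

Other approaches act on the learning process. A mediator can use payments to implement equilibria (8), to lead no-regret learners to them (9), or to move policy-gradient learners to other targets (10). A player can sometimes steer regularized learners by varying its mixed action over time, if it knows their update rule and initial state. For several learners, sufficient conditions are known (11). Opponent-shaping algorithms pursue similar goals (12, 13). Closest to our setting, Lu et al. (14) found experimentally that fixed, payoff-irrelevant messages can manipulate a neural network learner. They also proved that, in their model, such messages cannot influence a tabular learner initialized to ignore them.

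Here the steering agent has only its own moves. It sees actions rather than policy parameters, knows only bounds on the learning rules, and retains nothing between episodes. We determine exactly when vanishingly small changes in its behavior suffice to steer the others along arbitrary routes. Zero-determinant strategies enter in a new role, as the exceptional policies with which the learners deny this agent its leverage.

## Model and Goals

An agent $X$ interacts with learners $Y_1,\dots,Y_n$, where $n\ge1$. The state space $S$ is finite, and each agent has a finite set of at least two actions. A joint action $a\in A$ in state $s$ gives $Y_i$ the reward $r_i(s,a)$ and leads to state $s'$ with probability $T(s'\mid s,a)$. All agents observe states and actions.

**Throughout, we assume that whether $T(s'\mid s,a)$ is positive does not depend on $a$, and that every state can be reached from every other.** The positive probabilities may depend on actions. This class includes repeated games, periodic games, and games with strictly positive transitions.

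Fix $m\ge1$. A *record* $h\in H$ is a feasible list of the states and joint actions in the last $m$ rounds, followed by the current state. Each episode begins with a record drawn from a fixed distribution. Learner $i$ uses a policy $\theta_i\in\Theta_i$, which assigns a fully mixed action to each record. We view $\Theta=\prod_i\Theta_i$ as an open convex subset of $\mathbb R^d$.

Agent $X$ uses one behavioral strategy $\pi$ in every episode. For a reward function $\Phi$, the payoff is

$$V_\Phi(\theta)=(1-\lambda)\,\mathbb E_{\pi,\theta}\sum_{k\ge0}\lambda^k\Phi(s_k,a_k).$$

If $X$ instead uses a fully mixed memory-$m$ policy $\sigma$, which we call a *baseline*, we write $U_\Phi(\sigma,\theta)$ for the long-run average of $\Phi$. For $\Phi=r_i$ we write $V_i$ and $U_i$. A strategy is *within $\varepsilon$ of $\sigma$* if their action probabilities differ by at most $\varepsilon$ after every history.

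Given a continuous function $\kappa:\Theta\to[1,\infty)$, a *learning path* is an absolutely continuous solution of

$$\dot\theta_i=M_i(t)\big(\nabla_{\theta_i}V_i(\theta)+e_i(t)\big),\qquad i=1,\dots,n.\qquad[1]$$

Here $M_i(t)$ is symmetric with eigenvalues in $[1/\kappa(\theta),\kappa(\theta)]$, and $|e_i(t)|\le\kappa(\theta)$. Otherwise these are arbitrary measurable functions. Eq. **1** allows softmax parameterizations, unequal and changing learning rates, and biased gradients. A path is *error-free* if every $e_i=0$, and *plain* if also every $M_i=I$.

A *task* consists of $\kappa$, a tolerance $\delta>0$, a probability distribution $\mu$ on $\Theta$ with a density, and a continuous family of routes $\Gamma:\Theta\times[0,1]\to\Theta$ with $\Gamma(\theta,0)=\theta$. A strategy *completes the task by time $t^*$* if there is a set $\Omega$ with $\mu(\Omega)\ge1-\delta$ such that every learning path starting in $\Omega$ stays in a compact subset of $\Theta$ and satisfies

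$$|\theta(t)-\Gamma(\theta(0),\tau(t))|\le\delta\quad\text{for all }t\ge0.\qquad[2]$$

The function $\tau$ may depend on the path. It must be continuous and nondecreasing, with $\tau(0)=0$ and $\tau(t)=1$ for $t\ge t^*$. Thus the learners follow the route and then remain near its end.

A reward function is *neutral* if

$$\Phi(s,a)=\gamma+z(s)-\sum_{s'}T(s'\mid s,a)z(s')$$

for some constant $\gamma$ and function $z$. Its long-run average is then $\gamma$ however the agents play. A learner with a neutral reward is *indifferent*. The learners form a *team* if there are a reward $r$ and constants $c_i>0$ such that every $r_i-c_ir$ is neutral. In a repeated game, neutral means constant, and a team has equivalent utilities in the sense of ref. 15. A single learner is always a team.

**Question 1.** *When can $X$ complete every task while staying close to a baseline, and how close can it stay?*

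**Question 2.** *Along which routes can $X$ lead a team, if its strategy is unrestricted?*

## Results

**Steering by Small Changes in Behavior.** Our main result answers Question 1. All proofs are in the *SI Appendix*.

***Theorem 1* (unilateral steering).** *Let $g(\lambda)>0$ tend to zero as $\lambda\to1$. The following are equivalent.*

*(A) For every task and baseline $\sigma$, there are $C$ and $t^*$ such that, for all $\lambda$ sufficiently close to one, some strategy within $Cg(\lambda)$ of $\sigma$ completes the task by time $t^*$.*

*(B) No learner is indifferent, the learners are not a team, and*

$$\liminf_{\lambda\to1}\frac{g(\lambda)}{\sqrt{1-\lambda}}>0.$$

*When (B) holds, $O(\log\frac1{1-\lambda})$ bits of memory suffice. When (B) fails, (A) fails even if only plain paths are considered.*

The theorem needs no genericity assumption and does not require $X$ to affect rewards directly. The destination need not be an equilibrium.

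The strategy has two phases, like a review strategy (16). Agent $X$ plays $\sigma$ until it has seen $N$ responses to every record, and it computes the empirical policies $\hat\theta$. For the rest of the episode it plays

$$\sigma+F(\hat\theta)\,w(\hat\theta).\qquad[3]$$

The direction $w$ helps one group of learners and harms the other. The scalar function $F$ is small but varies rapidly (Box 1).

> **Box 1. How disagreement produces motion.**
>
> Let $p$ and $q$ measure the progress of the two groups along a route. If the first gains $K(p-q)$ and the second loses the same amount, both are pushed forward with force $K$. The amount at stake remains small while $p\approx q$.
>
> Unequal learning rates would let one group run ahead. We therefore add fine ripples to the leader's payoff. They trap the leader and disappear when the other group catches up. Because the ripples are shallow, removing them exerts almost no force on the laggard.
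>
> A team cannot be moved in this way, since every step by every member raises the same payoff.

Small oscillations with large derivatives are familiar from convex integration (17). Complicated learning dynamics have also been constructed by designing the payoffs themselves (18, 19). Here the game is given, and the oscillations must be produced by play within it.

**Steering a Team.** For a team with common reward $r$, define the *floor* and *ceiling*

$$\underline U(\theta)=\inf_\sigma U_r(\sigma,\theta),\qquad \overline U(\theta)=\sup_\sigma U_r(\sigma,\theta).$$

***Theorem 2* (routes available to a team).** *Let the learners form a team, and fix $\mu$ and $\Gamma$. Suppose that, for $\mu$-almost every $\theta$,*

$$\underline U(\Gamma(\theta,\tau))<\overline U(\Gamma(\theta,\tau'))\quad\text{whenever }0\le\tau\le\tau'\le1.\qquad[4]$$

*Then, for every $\kappa$ and $\delta$, there are $t^*$ and a finite-memory strategy that completes the task by time $t^*$ for error-free paths, for all $\lambda$ sufficiently close to one. Conversely, this conclusion implies Eq. **4** with $\le$ in place of $<$, for $\mu$-almost every $\theta$. The converse holds even if only plain paths are considered and the strategy is arbitrary and depends on $\lambda$.*

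**Payoffs and Sampled Gradients.** The following corollaries assume that no learner is indifferent and that the learners are not a team.

***Corollary 1.*** *In a repeated game, choose any point in the convex hull of the stage payoff vectors, including a payoff for $X$. For any $\mu$, $\kappa$, and $\delta$, and all $\lambda$ sufficiently close to one, $X$ has a finite-memory strategy under which payoffs eventually remain within $\delta$ of this point, from initial conditions of $\mu$-measure at least $1-\delta$.*

Unlike a folk theorem, this statement has no individual rationality constraint.

***Corollary 2.*** *Suppose the learners use stochastic gradient ascent in fixed smooth coordinates on each $\Theta_i$, with unbiased estimates whose variances are bounded on compact sets. Fix a task with $\kappa$ large enough for these coordinates, and fix $\lambda$ and the strategy constructed for Theorem 1. If the step sizes satisfy $\sum\eta_j=\infty$ and $\sum\eta_j^2$ is sufficiently small, then from each point of $\Omega$ the iterates follow the route within $2\delta$ with probability at least $1-\delta$.*

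**Examples.**

***Public goods.*** Each of $n+1\ge3$ agents contributes $a_i\in\{0,1\}$ and receives $\frac b{n+1}\sum_ja_j-a_i$, where $1<b<n+1$. A contribution harms its donor and helps everyone else, so the learners are not a team. For any group size and sufficiently long encounters, one member can therefore lead all the others to nearly full cooperation. It can do so while almost always cooperating or while almost always defecting.

It can also take $\Gamma$ to be a finite stretch of the gradient flow of total welfare, slowed to a halt near the boundary of $\Theta$. The selfish learners then trace the learning curves of the fully cooperative game.

***A spectator.*** Two learners play a prisoner's dilemma or matching pennies. Agent $X$ only displays one of two symbols, which becomes part of the record. Corollary 1 lets it select any feasible payoff pair. Some initial conditions must be excluded: uniform play in matching pennies is a rest point of plain learning against every strategy of $X$.

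***One opponent.*** In the two-agent prisoner's dilemma, the floor is at most the payoff for mutual defection, and the ceiling is at least the payoff for mutual cooperation. Every route therefore satisfies Eq. **4**. By Theorem 1, however, vanishingly small shifts cannot complete every task.

## Discussion

Incentive alignment, as proposed by McAvoy et al. (2), constrains the payoffs available to an opponent. A gradient learner responds only to the local slope of its payoff. For a team, these slopes come from one function, and its range limits where the team can go. Learners with different interests have no such common function. Within our model, adding a second learner with different interests thus makes steering possible with vanishing shifts.

This power has a narrower scope than autocratic control, which holds against every opponent. We rely on local learning and on a known, common memory length. A learner that searches globally can escape, and we make no claim about hidden states or actions. The exponent in Theorem 1 is sharp, but the constants depend on the game and task and may be very large. Whether the effect occurs at practical horizons, and whether $X$ can discover it from experience, remain open.

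## SI Appendix

Constants denoted by $C$ may depend on the game, task, baseline, and fixed compact sets, but not on $\lambda$, $\varepsilon$, or $N$.

Deleting the oldest round of a record $h$ leaves a *node* $\nu(h)$. For $m=1$, nodes are states. Every record can also be written as $(\nu,a,s')$, a node followed by a joint action and a new state. For $\psi:H\to\mathbb R$, let

$$Q(\nu,a)=\Phi(s,a)+\sum_{s'}T(s'\mid s,a)\,\psi(\nu,a,s'),$$

where $s$ is the current state of $\nu$. Write $a=(x,y)$, with $x$ the action of $X$, and extend $Q$ multilinearly to mixed actions. Under fully mixed policies the chain on $H$ is irreducible. Hence the Poisson equation

$$\psi(h)+U_\Phi(\sigma,\theta)=Q(\nu(h),\sigma(h),\theta(h))\qquad[5]$$

has a solution that is smooth in $(\sigma,\theta)$.

### 1. Limits on influence

**Lemma 1.** *If $\pi$ is within $\varepsilon$ of $\sigma$, then on compact subsets of $\Theta$,*

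$$|V_\Phi-U_\Phi|\le C(\varepsilon+1-\lambda),\qquad|\nabla_\theta V_\Phi-\nabla_\theta U_\Phi|\le C\Big(\frac{\varepsilon}{\sqrt{1-\lambda}}+\sqrt{1-\lambda}\Big).$$

*If $\Phi$ is neutral, these bounds hold for every $\pi$ without the terms in $\varepsilon$.*

*Proof.* Let $\pi_k$ be the mixed action of $X$ in round $k$, and put

$$\Delta_k=\sum_x\big(\pi_k(x)-\sigma(x\mid h_k)\big)Q(\nu(h_k),x,\theta(h_k)).$$

Summing Eq. **5** along the play gives

$$V_\Phi-U_\Phi=(1-\lambda)\sum_k\lambda^k\mathbb E\Delta_k+(1-\lambda)\mathbb E\psi(h_0)-(1-\lambda)^2\sum_k\lambda^k\mathbb E\psi(h_{k+1}).$$

Both $\Delta_k$ and its explicit derivative in $\theta$ are $O(\varepsilon)$. This proves the first bound.

The gradient of the log-likelihood of the first $k$ rounds is a martingale with bounded increments, so its $L^2$ norm is $O(\sqrt k)$. Differentiate each expectation and use $(1-\lambda)\sum_k\lambda^k\sqrt{k+1}\le(1-\lambda)^{-1/2}$ to obtain the second bound.

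For neutral $\Phi$, take $\psi(h)$ to be $z$ at the current state. Then every $\Delta_k=0$. ∎

### 2. The learners are rarely autocratic

**Lemma 2.** *If $\Phi$ is not neutral, then $Z_\Phi=\{\theta:\partial_\sigma U_\Phi(\sigma,\theta)=0\}$ has dimension at most $d-n-1$.*

*Proof.* All sets below are semialgebraic. We use the standard fact that a semialgebraic map can be partitioned into finitely many pieces, on each of which the dimension of the domain equals that of the image plus that of a fiber (20).

Differentiate Eq. **5** in a direction $w$ and average against the positive stationary distribution $\varpi$. This gives

$$\partial_\sigma U_\Phi[w]=\sum_h\varpi(h)\sum_xw(x\mid h)\,Q(\nu(h),x,\theta(h)).$$

Thus each $\theta\in Z_\Phi$ admits $(\psi,\gamma)$ satisfying

$$\psi(h)+\gamma=Q(\nu(h),x,\theta(h))\quad\text{for all }h,x.\qquad[6]$$

This is an undiscounted autocratic condition, as in ref. 2, with the learners jointly acting as the enforcer. Adding a constant to $\psi$ preserves it. It therefore suffices to show that the solutions $(\theta,\psi,\gamma)$ form a set of dimension at most $d-n$.

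Call a node *flat* if $Q(\nu,\cdot)$ is constant. At a flat node, all records with $\nu(h)=\nu$ share a value $\psi(h)=z_\nu$, and

$$z_\nu+\gamma=Q(\nu,a)\quad\text{for all }a.\qquad[7]$$

Suppose every node is flat. If $z$ depends only on the current state and the last $j\ge1$ rounds, Eq. **7** shows that $j-1$ rounds suffice. By induction $z$ depends only on the state, and $\Phi$ is neutral. Hence some node is not flat.

Partition the solutions according to their flat nodes. Call $h$ *live* if $\nu(h)$ is not flat, and let $N_1$ count the live records. Averaging Eq. **7** over $a$ gives a Dirichlet problem for an irreducible chain with nonempty boundary. So $\gamma$ and the $N_1$ live values of $\psi$ determine all the other values.

For fixed $(\psi,\gamma)$, Eq. **6** restricts each live block $\theta(h)$ to a set of codimension at least one. This bounds the dimension by $(N_1+1)+(d-N_1)=d+1$. We save a further $n+1$ dimensions in each of three cases.

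*Case 1: $Q(\nu,x,y)$ depends on $x$ at some node $\nu$.* Some difference $Q(\nu,x,\cdot)-Q(\nu,x',\cdot)$ is a nonzero polynomial of degree at most $n$ in the learners' mixed actions. Its zero set has at most $n$ irreducible components. Consequently,

$$\{\eta:Q(\nu,x,\eta)=c\text{ for all }x\}$$

has codimension one for at most $n$ values of $c$. Indeed, each such value is the constant value of $Q(\nu,x,\cdot)$ on one component.

At least $|A|$ records have $\nu(h)=\nu$. Each either restricts $\theta(h)$ to codimension at least two or has $\psi(h)+\gamma$ among these exceptional values. Partition according to which alternative holds and which exceptional values coincide. The saving is at least $|A|-n\ge2^{n+1}-n\ge n+1$.

*Case 2: $Q$ never depends on $x$, and $m=1$.* Fix $a_0=(x_0,y_0)$ and $x_1\ne x_0$. The state chain under $a_0$ is irreducible. Hence Eq. **7** with $a=a_0$ determines the flat values from $\gamma$ and the live values $\psi(\cdot,a_0,\cdot)$.

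Choose a nonflat state $s'$ and a predecessor $s$. Each equation $Q(s,x_1,y)=Q(s,x_0,y)$ contains a live variable $\psi(s,(x_1,y),s')$ that occurs in none of the others. These equations save at least $2^n\ge n+1$ dimensions.

*Case 3: $Q$ never depends on $x$, and $m\ge2$.* Choose a live record $(\nu,a,s')$, and let $a'$ differ from $a$ only in the action of $X$. Changing the oldest joint action of $\nu$ gives $|A|$ nodes $\tilde\nu$, all with the same successor nodes.

The flat terms in the equations $Q(\tilde\nu,a)=Q(\tilde\nu,a')$ are therefore identical. Subtract one equation from the rest. This leaves $|A|-1\ge n+1$ independent equations on live values, each with its own variable $\psi(\tilde\nu,a,s')$. ∎

### 3. Responding to estimated policies

**Lemma 3.** *Let $0<\varepsilon\le1$, and let $f$ be smooth on $\mathbb R^d$, with $|\partial^jf|\le C\varepsilon^{1-j}$ for $j=0,1,2$. Suppose $\sigma+f$ takes values in a fixed compact set of baselines. Let $X$ play $\sigma$ until it has seen $N$ responses to each record, and then play $\sigma+f(\hat\theta)$, where $\hat\theta$ uses the first $N$ responses to each record. On compact subsets of $\Theta$,*

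$$\big|\nabla V_i-\nabla[U_i(\sigma+f(\theta),\theta)]\big|\le C\Big(\frac1{\varepsilon\sqrt N}+\varepsilon(1-\lambda)N^{3/2}+1-\lambda\Big).$$

*Proof.* Put $\mathcal U(\eta,\theta)=U_i(\sigma+f(\eta),\theta)$. We may draw each learner's successive responses to each record in advance. The blocks of $N\hat\theta$ are thus independent multinomials.

Move probability from action $y'$ to action $y$ in one block. The corresponding derivative of $\mathbb E\,\mathcal U(\hat\theta,\theta)$ is

$$N\,\mathbb E\big[\mathcal U(\hat\theta^{y},\theta)-\mathcal U(\hat\theta^{y'},\theta)\big]+\mathbb E\,\partial_\theta\mathcal U(\hat\theta,\theta),$$

where the superscript fixes the first sample in that block. Second derivatives of $\mathcal U$ are $O(1/\varepsilon)$, and $\mathbb E|\hat\theta-\theta|=O(N^{-1/2})$. This expression therefore differs from the derivative of $\mathcal U(\theta,\theta)$ by $O(1/(\varepsilon\sqrt N))$.

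Next, let $U^\lambda(h,\sigma,\theta)$ be learner $i$'s discounted payoff from record $h$. It extends smoothly to $\lambda=1$, where it equals $U_i$. This follows from the identity

$$(1-\lambda)(I-\lambda P)^{-1}=P^*+(1-\lambda)\big(I-\lambda(P-P^*)\big)^{-1}(I-P^*)$$

for an irreducible transition matrix $P$ with stationary projection $P^*$.

If sampling lasts $J$ rounds, the Markov property gives

$$V_i=\mathbb E\,U^\lambda(h_0,\sigma,\theta)+\mathbb E\,\lambda^J\big[U^\lambda(h_J,\sigma+f(\hat\theta),\theta)-U^\lambda(h_J,\sigma,\theta)\big].$$

Setting $\lambda=1$ on the right gives $\mathbb E\,\mathcal U(\hat\theta,\theta)$. Doing so changes the gradient of the first term by $O(1-\lambda)$. It changes the second integrand, and its explicit derivative in $\theta$, by $O(\varepsilon(1-\lambda)(J+1))$.

Now $J$ is at most the sum of $N$ successive times needed to sample every record once. These times have uniformly geometric tails, so $\mathbb EJ^2=O(N^2)$ and we may differentiate under the expectation. The gradient of the log-likelihood up to $J$ has squared $L^2$ norm $O(\mathbb EJ)=O(N)$. Cauchy–Schwarz gives the remaining term. ∎

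### 4. Motion from small payoff changes

The next lemma confines learning to a line, even when $M(t)$ mixes the coordinates.

**Lemma 4.** *Fix $\kappa,B\ge1$, and set $D=2\kappa^3(B+2)$. For any $B',\rho,\delta>0$, there are a smooth periodic function $W$ on $\mathbb R^l$ and a periodic open set $E$ of density greater than $1-\delta$ with the following property. Suppose $u(0)\in E$ and*

$$(\dot p,\dot u)=M(t)\big[(\phi(t),-\nabla W(u))+e(t)\big],$$

*where $M$ is symmetric with eigenvalues in $[1/\kappa,\kappa]$, $|\phi|\le B$, and $|e|\le1/(4\kappa^2)$. Then $|u(t)-u(0)|\le1$ and the speed is at most $D$. On any interval $[t_1,t_2]\subset[1,\infty)$ where $\phi$ is $B'$-Lipschitz and $\pm\phi\ge1/2$,*

$$\pm\big(p(t_2)-p(t_1)\big)\ge\frac{t_2-t_1}{10\kappa B}-\rho.\qquad[8]$$

*Proof.* By Vitali's covering theorem, finitely many disjoint closed balls fill more than $1-\delta$ of the open unit cube. Repeat their interiors periodically to form $E$.

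Put $C_0=\kappa^2(B+2)$. On each ball, let $W$ be radial and zero at the center. Give it slope in $[0,C_0]$, equal to $C_0$ beyond a small radius $\rho_0$. Extend it smoothly and periodically.

Beyond radius $\rho_0$, the distance from $u$ to its center has derivative at most $-C_0/\kappa+\kappa(B+1)\le-1$. So $u$ stays in its ball, and $0\le W(u)\le C_0\rho_0$ from time $1$ onward. The speed is at most $\kappa(B+C_0+1)\le D$.

Write $\xi=(\phi,-\nabla W)$. When $|\phi|\ge1/2$,

$$\phi\dot p-\dot W=\langle\xi,M(\xi+e)\rangle\ge\frac{|\xi|(|\xi|-1/4)}{\kappa}\ge\frac1{8\kappa}.$$

Divide by $|\phi|$ and integrate $\dot W/|\phi|$ by parts. The left side of Eq. **8** is at least

$$(t_2-t_1)\Big(\frac1{8\kappa B}-4C_0\rho_0B'\Big)-2C_0\rho_0.$$

A sufficiently small $\rho_0$ gives the claim. ∎

Now give two groups coordinates $(p,u)$ and $(q,v)$, with $p,q$ scalar, and put $\bar p=(p+q)/2$. Consider

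$$(\dot p,\dot u)=M_+(\nabla_{p,u}F+e_+),\qquad(\dot q,\dot v)=M_-(-\nabla_{q,v}F+e_-).\qquad[9]$$

Here $M_\pm(t)$ are symmetric with eigenvalues in $[1/\kappa,\kappa]$, and $|e_\pm(t)|\le\kappa$, for a constant $\kappa$.

**Lemma 5.** *Given $\kappa$, $\delta$, and $L\ge2$, there are $C$, $t^*$, and a periodic open set $E\subset\mathbb R^d$ of density greater than $1-\delta$ with the following property. For every small $\varepsilon$, some smooth $F_\varepsilon$ satisfies $|\partial^jF_\varepsilon|\le C\varepsilon^{1-j}$ for $j\le2$, and along every solution of Eq. **9** starting in $\varepsilon E\cap[-1,1]^d$:*

- *$u$, $v$, and $p-q$ stay within $C\varepsilon$ of their initial values;*
- *$\bar p$ stays within $C\varepsilon$ of its running maximum;*
- *$\bar p$ reaches $L$ by time $t^*$ and never exceeds $L+C\varepsilon$.*

*Proof.* We take $F_\varepsilon(z)=\varepsilon F(z/\varepsilon)$, where

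$$F=K\big[G(p,q)-W_+(u)+W_-(v)\big],\qquad K=4\kappa^3.$$

Measure length in units of $\varepsilon$ and time in units of $\varepsilon/K$, and put $\Lambda=L/\varepsilon$. Each group then obeys an equation of the form in Lemma 4, which will supply $W_\pm$.

Choose a smooth $\chi$ that is zero on $(-\infty,1]$ and one on $[2,\infty)$, with $0\le\chi'\le2$. Define

$$\beta(p,q)=\tfrac1{60}\sin(120p)\big[\chi(p-q)+\chi(p-\Lambda)\big],$$

$$G_0(p,q)=p-q+\beta(p,q)-\beta(q,p).$$

Put $\phi=\partial_pG_0$. By antisymmetry, the force on $q$ is $\phi(q,p)$, so the two groups can be treated alike. We have

$$\big|\phi-1-2\cos(120p)[\chi(p-q)+\chi(p-\Lambda)]\big|\le\tfrac1{10}.$$

Thus $|\phi|\le6$, and

- (a) $\phi\ge1/2$ if $\cos(120p)\ge0$ or $p\le\min(q,\Lambda)+1$;
- (b) $\phi\le-1/2$ if $\cos(120p)\le-4/5$ and $p\ge\min(q,\Lambda)+2$.

For a large integer $b$, choose a smooth $\zeta$ equal to one on $[-b,b]$ and supported in $(-b-1,b+1)$. Set

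$$G(p,q)=\sum_{j\in(b+1)\mathbb Z}\zeta(p-q-2j)\,G_0(p-j,q+j).$$

This function and its first two derivatives are bounded independently of $\Lambda$. By translation, it suffices to study the strip $|p-q|<b$, where $G=G_0$, up to a possible first exit.

Apply Lemma 4 with $B=6$. The speed bound $D$ gives a Lipschitz bound $B'$ for $\phi$ along paths, independent of $\Lambda$ and $\rho$. Put $\Delta=1/(8D)$ and take $\rho=\Delta/(120\kappa)$.

Every unit interval contains subintervals of length $1/120>\rho$ satisfying each of the two cosine conditions. Let $p^*,q^*$ be the running maxima from time $1$. By Eq. **8** and (a), $p$ cannot cross a unit interval downward. By (b), it cannot cross one upward above $\min(q^*,\Lambda)+2$. Hence

$$p\ge p^*-1,\qquad p^*\le\max\{p(1),\ \min(q^*,\Lambda)+2\}+1,\qquad[10]$$

and likewise for $q$. It follows that $|p-q|\le|p(0)-q(0)|+2D+4$ at all times.

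Define $E$ by requiring $u$ and $v$ to lie in the sets from Lemma 4, and $p-q$ to lie at distance less than $b-2D-4$ from $2(b+1)\mathbb Z$. Its density can be made arbitrarily close to one. Paths from $E$ never leave their strips.

For small $\varepsilon$, we have $p(1),q(1)\le1/\varepsilon+b+D\le\Lambda$. Eq. **10** then gives $p,q\le\Lambda+3$.

It remains to show progress. Consider a time window of length $\Delta$ after time $1$, beginning with $c=\min(p,q)\le\Lambda$. Each coordinate moves by at most $1/8$. A coordinate starting above $c+1/2$ ends above $c+3/8$. Any other coordinate satisfies the second condition in (a) throughout, and so gains at least $\Delta/(120\kappa)$.

Thus $\min(p,q)$ gains a fixed amount in each window and reaches $\Lambda$ in rescaled time $O(1/\varepsilon)$. Returning to the original units proves the lemma. ∎

### 5. Straightening the routes

Write $\Theta$ as a product of one or two convex open factors, each of dimension at least three. Give factor $k$ model coordinates $(p_k,u_k)$, let $\bar p$ be the mean of the $p_k$, and put

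$$R_L=\{-1\le p_k\le L+1,\ \ |u_k|_\infty\le1,\ \ |p_k-p_{k'}|\le2\ \text{ for all }k,k'\}.$$

**Lemma 6.** *Let $Z\subset\Theta$ be relatively closed and semialgebraic, with codimension at least two. Given $\mu,\Gamma,\delta$, there are finitely many charts $\varphi^j$, each a product of smooth embeddings defined near some $R_{L_j}$ with $L_j\ge2$, such that:*

1. *The sets $\varphi^j(R_{L_j})$ are disjoint and lie in $\Theta\setminus Z$.*
2. *The cells $\varphi^j([-1,1]^d)$ have total $\mu$-measure greater than $1-\delta/2$.*
3. *For $\theta$ in cell $j$ and $z\in R_{L_j}$, we have $|\varphi^j(z)-\Gamma(\theta,\tau_j(\bar p))|<\delta/2$. Here $\tau_j$ is continuous and nondecreasing, zero on $(-\infty,1]$, and one on $[L_j,\infty)$.*

*Proof.* Take fine cubical grids of equal mesh in the factors, and shrink each cube slightly, to half-side $\varrho_0$. Since $Z$ is closed and null, finitely many products of these cubes lie in $\Theta\setminus Z$ and satisfy property 2. With a fine enough grid, each cell's diameter and the variation of every $\Gamma(\cdot,\tau)$ over it are less than $\delta/50$.

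Approximate the route from each cell's center, within $\delta/4$, by a smooth arc $\alpha=(\alpha_k)$ with two properties:

- Each $\alpha_k$ is embedded. It starts at the center of a face of its cube, initially follows the outer normal at unit speed, and meets no selected cube afterward.
- The arcs of different cells are disjoint and avoid $Z$.

To obtain these arcs, surround the selected cubes in each factor by slightly larger disjoint cubes. Move the start of the route to the outer boundary, perturb the route to miss all centers, and push it radially out of the larger cubes. Attach the initial segment and smooth. General position then gives embeddedness and disjointness, because the dimensions are at least three. It also gives avoidance of $Z$, which is a finite union of submanifolds of codimension at least two.

Extend $\alpha_k$ backward through its cube and slightly past its endpoint. Choose an orthonormal normal frame $n_{k,l}$ that is parallel to the cube's edges on the straight part. Define

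$$\varphi_k(p,u)=\alpha_k(s(p))+\varrho(p)\sum_lu_l\,n_{k,l}(s(p)).$$

For $p\le1$, take $s(p)=\varrho_0(p-1)$ and $\varrho(p)=\varrho_0$. Let $s'$ and $\varrho$ decrease smoothly to a small constant $\eta>0$ by $p=1+\eta$. Define $L$ by $s(L)=1$.

For small $\eta$, the tubular neighborhood theorem makes each $\varphi_k$ an embedding. Also, $\varphi(R_L)$ lies arbitrarily close to the union of the cell and its arc. Indeed, if some $p_k\le2$, then all $p_k\le4$ and the image is near the cell. Otherwise the image is $O(\eta)$ from $\alpha(s(\bar p))$.

These unions are disjoint compact subsets of $\Theta\setminus Z$, which proves property 1. Truncating $s$ to $[0,1]$ gives $\tau_j$ and property 3. ∎

### 6. Proof of Theorem 1

*(B) implies (A).* Let $\mathcal L\subset\mathbb R^n$ be the orthogonal complement of

$$\Big\{c:\sum_ic_ir_i\text{ is neutral}\Big\}.$$

The image of $\partial_\sigma(U_1,\dots,U_n)$ lies in $\mathcal L$. It equals $\mathcal L$ outside

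$$Z=\bigcup_{c\in\mathcal L,\ |c|=1}Z_{\sum_ic_ir_i}.$$

This set is relatively closed and semialgebraic. By Lemma 2, its dimension is at most $(n-1)+(d-n-1)=d-2$.

Since no learner is indifferent, no coordinate vanishes identically on $\mathcal L$. Since the learners are not a team, some two coordinates are not positively proportional on $\mathcal L$. We can therefore choose $\ell\in\mathcal L$ with coordinates of both signs and none equal to zero.

By constant rank, there is a smooth field $w$ on $\Theta\setminus Z$ with

$$\partial_\sigma U_i(\sigma,\theta)[w(\theta)]=\ell_i\quad\text{for every }i.$$

Split the learners by the sign of $\ell_i$, and apply Lemma 6 to the resulting two factors. Fix disjoint compact neighborhoods of the sets $\varphi^j(R_{L_j})$ inside the chart images and away from $Z$. Call their union $\mathcal K$.

Consider any family of functions $F$ supported in $\mathcal K$, with $|\partial^jF|=O(\varepsilon^{1-j})$ for $j\le2$. The chain rule gives

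$$\nabla_{\theta_i}[U_i(\sigma+Fw,\theta)]=\tilde\ell_i\nabla_{\theta_i}F+b_i,$$

where the scalar $\tilde\ell_i$ is $\ell_i+O(\varepsilon)$ and $b_i=\nabla_{\theta_i}U_i(\sigma,\theta)+O(\varepsilon)$.

Use the strategy of Lemma 3 with $f=Fw$ and

$$\varepsilon=c_0^2\sqrt{1-\lambda},\qquad N=\lceil c_0^2/\varepsilon^2\rceil.$$

The gradient error in that lemma is $O(1/c_0+1-\lambda)$. It is at most one if $c_0$ is a large constant and $\lambda$ is close to one.

In each product chart, Eq. **1** now has the form of Eq. **9**. To see this, absorb $|\tilde\ell_i|$ and the chart Jacobians into $M_\pm$, and absorb the bounded terms into $e_\pm$. For small $\varepsilon$, we have $\tilde\ell_i/\ell_i\in[1/2,2]$ and $|b_i|\le|\nabla_{\theta_i}U_i|+1$. The constant in Eq. **9** can therefore be fixed *before* choosing $F$.

Choose $F$ in each chart by Lemma 5, with that constant and density greater than $1-\delta/2$. Multiply it by a fixed cutoff supported in $\mathcal K$ and equal to one near $\varphi^j(R_{L_j})$. The paths in Lemma 5 stay within $O(\varepsilon)$ of $R_{L_j}$, so they never reach the region where the cutoff acts.

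Let $\tau(t)$ be $\tau_j$ evaluated at the running maximum of $\bar p$. Property 3 of Lemma 6 and uniform continuity give Eq. **2**.

The indicator of $\varepsilon E$ converges weak-$*$ to the density of $E$. Since $\mu$ has a density, the successful initial conditions have measure greater than $1-\delta$ for small $\varepsilon$. Finally, the strategy is within $O(\sqrt{1-\lambda})$ of $\sigma$. It stores one record and a fixed number of counters bounded by $N$.

*(A) implies (B).* We use plain paths, with $\mu$ uniform on a small ball and straight routes to a common target. For small $\delta$, successful paths lie in a fixed compact set.

If learner $i$ is indifferent, Lemma 1 gives $|\dot\theta_i|=O(\sqrt{1-\lambda})$. It cannot travel a fixed distance by time $t^*$ as $\lambda\to1$.

Suppose instead that the learners form a team with nonneutral reward $r$. For every strategy of $X$, Lemma 1 gives

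$$\frac{d}{dt}V_r=\sum_i\big\langle\nabla_{\theta_i}V_r,\ c_i\nabla_{\theta_i}V_r+O(\sqrt{1-\lambda})\big\rangle\ge-C(1-\lambda).\qquad[11]$$

Apply Lemma 2 with $Y_1$ in the role of $X$. It shows that $U_r(\sigma,\cdot)$ is nonconstant for some $\sigma$. Choose the initial ball and target so that this function must fall by a fixed amount. Since $g(\lambda)\to0$, Lemma 1 gives $V_r\to U_r(\sigma,\cdot)$ locally uniformly. This contradicts Eq. **11** on $[0,t^*]$.

Finally, suppose $g(\lambda)/\sqrt{1-\lambda}\to0$ along a sequence. By Lemma 1, the learning fields of all allowed strategies converge locally uniformly to the smooth field $(\nabla_{\theta_i}U_i(\sigma,\theta))_i$. Take two tasks with the same $\mu$, distinct targets, and small $\delta<1/2$. Their successful initial sets intersect. By Grönwall's inequality, paths from a common initial point become arbitrarily close on bounded time intervals. They cannot reach both targets. ∎

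### 7. Proof of Theorem 2

For fixed $\theta$, let $\mathcal P(\theta)$ be the polytope of stationary distributions of pairs $(h,x)$ in the decision process faced by $X$. Baselines correspond to its strictly positive elements, which are dense. The floor and ceiling are thus the extrema of a linear function on $\mathcal P(\theta)$.

The graph of $\mathcal P$ is closed, so the ceiling is upper semicontinuous. As a supremum of continuous functions, it is also lower semicontinuous. The floor is continuous for the same reasons.

Under any strategy, discounted frequencies satisfy the stationarity equations up to $O(1-\lambda)$. Compactness therefore gives

$$\underline U-o(1)\le V_r\le\overline U+o(1)\quad\text{as }\lambda\to1,\qquad[12]$$

uniformly over strategies and on compact subsets of $\Theta$.

*Necessity.* Suppose the weak form of Eq. **4** fails on a set of positive measure. By continuity, it fails by a uniform margin, for fixed $\tau\le\tau'$, on a compact set of positive measure. For small $\delta$, some successful path starts there. Eqs. **2** and **12** force $V_r$ to fall by a fixed amount before time $t^*$, contradicting Eq. **11**.

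*Sufficiency.* Choose a compact set of initial conditions, of measure greater than $1-\delta/4$, on which Eq. **4** holds with a margin $4\eta>0$. Apply Lemma 6 with one factor, $Z=\varnothing$, and tolerance at most $\delta/2$. Take this tolerance so small that the displacements in property 3 change the floor and ceiling by less than $\eta$ along these routes.

Keep the cells that meet the compact set. Their total measure exceeds $1-\delta/2$. In each, choose a point $\theta$ of the compact set and put

$$G_1(p)=\max_{\tau\le\tau_j(p)}\underline U(\Gamma(\theta,\tau))+2\eta.$$

This function is continuous, nondecreasing, and constant beyond $L=L_j$. Throughout $\varphi^j(R_L)$, it lies at least $\eta$ above the floor and $\eta$ below the ceiling.

Approximate $G_1$ within $\eta/2$ by a smooth $G$ such that, for some $c>0$,

$$G'\ge c\ \text{ on }[-2,L+\tfrac13],\qquad G'\le-c\ \text{ on }[L+\tfrac23,L+2].$$

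Take $W$ from Lemma 4, using the chart's bound on the matrices $c_iM_i$, together with $B=\max_{[-2,L+2]}|G'|/c$, $B'=\rho=1$, and density greater than $1-\delta/2$. For a fixed small $\varepsilon$, the function

$$F=G(p)-c\varepsilon W(u/\varepsilon)$$

lies strictly between the floor and ceiling near $R_L$.

Locally, a mixture of the stationary distributions of two baselines has mean reward exactly $F(\theta)$. A partition of unity combines these mixtures into a smooth, strictly positive element of $\mathcal P(\theta)$ with the same mean. Its conditional action probabilities define a baseline $\Sigma(\theta)$ with $U_r(\Sigma(\theta),\theta)=F(\theta)$. Outside a neighborhood of the retained sets $\varphi^j(R_{L_j})$, interpolate $\Sigma$ to any fixed baseline $\sigma$.

Apply Lemma 3 to the fixed function $f=\Sigma-\sigma$, taking that lemma's scale parameter to be one. Choose $N$ large and then $\lambda$ close to one. Together with Lemma 1 for the neutral terms, this makes $\nabla V_i-c_i\nabla F$ as small as Lemma 4 requires.

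Rescale length by $\varepsilon$ and time by $\varepsilon/c$. The force $\phi=G'(p)/c$ is then $1$-Lipschitz in time, provided $\varepsilon$ was chosen small. By Lemma 4, paths with $u(0)\in\varepsilon E$ keep $u$ within $\varepsilon$ of its initial value. Their coordinate $p$ reaches $L+1/3$ in bounded time, retreating by only $O(\varepsilon)$ on the way, and then stays in $[L,L+1]$. Tracking and the measure bound follow as in Theorem 1. ∎

### 8. Proofs of the corollaries

*Corollary 1.* Approximate the desired payoff by its mean under a strictly positive distribution $\varpi$ on $A$. After joint action $a$, let each agent switch to each of its other actions with probability $\eta/\varpi(a)$, and otherwise repeat its action.

The transition matrix on joint actions is $I+\eta\mathcal G+O(\eta^2)$. Here $\mathcal G$ is irreducible and reversible with respect to $\varpi$, so the stationary distribution tends to $\varpi$ as $\eta\to0$. For small $\eta$, use the policy of $X$ as the baseline and the other policies as the endpoint of straight routes. Theorem 1 and Lemma 1 give the result. ∎

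*Corollary 2.* In the construction, all learning paths from $\Omega$ lie in one compact set. Stop the iterates if they leave a larger compact neighborhood of it. The accumulated sampling noise is a martingale with variance $O(\sum\eta_j^2)$. By Doob's maximal inequality, it stays below any prescribed bound with probability at least $1-\delta$ when this sum is small enough.

On that event, subtract the martingale from the iterates and interpolate linearly, giving step $j$ duration $\eta_j$. The gradients are locally Lipschitz, so this curve follows gradient ascent in the chosen coordinates with error at most one. For large enough $\kappa$, it is a learning path. It therefore satisfies Eq. **2**, and the nearby iterates are never stopped. Since $\sum\eta_j=\infty$, they complete the route. ∎
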